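# $\mathcal L_1$ Control for Switching Reference Systems without a Measured Switching Signal: The Price of Pilot Cueing

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $\mathcal L_1$ controller with a fixed reference system hides changes in control effectiveness from the pilot. Switching the reference system with the flight condition restores this cue. This paper asks how closely the switched reference system can be followed when the flight condition is not measured. We assume a uniformly stable reference system, a positive dwell time, piecewise Lipschitz uncertainties, and state measurements with a small worst-case error $\nu$. The modes form a Lipschitz family, differ by matched terms, and are determined by their control effectiveness. We find, up to constants, the peak state errors $E_x$ and input errors $E_u$ that deterministic causal controllers can achieve. With a measured mode, both are of order $\nu$. Without it, every nonconstant schedule forces $E_x\gtrsim\beta$, $E_u\gtrsim\sqrt\beta$ and $E_xE_u\gtrsim\beta$, where $\beta=\nu$ for a finite schedule and $\beta=\sqrt\nu$ for one that varies along a continuum of modes. A probing controller attains the whole trade-off. For the schedule that preserves natural stick sensitivity, with piecewise constant parameters, we also find the exact leading constant away from the two ends of the trade-off.

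*Keywords:* Adaptive control, Switching systems, Performance limits, Dual control, Flight control.

## 1. Introduction

The response of an aircraft to its stick tells the pilot how much control authority remains. Feedback that makes this response uniform over the envelope removes that information. The usual remedy is to schedule the desired response on a measured quantity such as airspeed.

Model reference adaptive control with scheduled reference models is studied in Sang and Tao (2012) and Kersting and Buss (2017), where the active mode is known. Unknown modes are treated by supervisory control in Vu and Liberzon (2011) and Battistelli et al. (2013), and by minimax adaptive control in Rantzer (2020). These works give stability or gain bounds. Miller (2003) uses fast periodic probing to make a time-varying plant follow a fixed model, and Campbell and Nikoukhah (2004) design small test signals that separate candidate models. The conflict between probing and control goes back to Feldbaum (1960). It is quantified for stochastic regulation in Simchowitz and Foster (2020). Ho (2026) solves a scalar adversarial regulation problem exactly and finds that probing does not pay there.

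For $\mathcal L_1$ adaptive control (Hovakimyan and Cao, 2010), switched reference systems were introduced in Snyder et al. (2021a), partly to restore pilot cues. Snyder et al. (2021b) add sampled adaptation and predictor re-initialization errors. Both papers bound the state and input errors relative to the reference system, and both supply the switching signal to the controller.

This paper determines what becomes of these two bounds when the switching signal is withheld and the state measurement is noisy. Under Assumptions 1–3 below, the two errors compete, and Theorem 9 gives their optimal trade-off up to constants for every schedule. Theorem 10 gives the exact leading constant for natural stick sensitivity with piecewise constant parameters. The lower bounds apply to every deterministic causal controller. To our knowledge, neither the upper nor the lower bounds for an unmeasured mode were known.

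Several tools are borrowed. The linear limiting form of the $\mathcal L_1$ law appears in Kharisov et al. (2011) and Ortega and Panteley (2014). Perturbing a plant in a direction that the desired input does not reveal is a standard route to lower bounds, used for example in Simchowitz and Foster (2020). The averaging estimate in Appendix B is a dual form of the Landau–Kolmogorov inequality; see Stechkin (1967), and Seeber and Haimovich (2021) for related limits on differentiators.

## 2. Motivating Examples

*Unmeasured Flight Condition*

In the flight tests of Ackerman et al. (2019), adaptation kept the stick sensitivity constant as the aircraft slowed, so pilots had to rely more on their instruments. Scheduling on airspeed addresses this while the air data are valid. It does not help after an air data failure, or when ice or damage reduces the effectiveness at a fixed airspeed.

*Effectiveness or Trim*

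Consider $\dot x=-x+\omega u+\sigma$ with stick input $r$. The pilot should feel the effectiveness $\omega$ but not the trim offset $\sigma$, so the desired response is $\dot x=-x+\omega r$. However, the pairs $(\omega,\sigma)$ and $(\omega+\rho,\sigma-\rho u)$ produce the same motion and call for different responses. To separate them, the controller must move $u$ in a way that neither the disturbance nor the sensor error can imitate. That movement is itself a deviation from the desired input.

In what follows, $\|\cdot\|$ is the Euclidean or induced norm, $\mathbb I$ is an identity matrix, and $B^\dagger=(B^\top B)^{-1}B^\top$. A primitive of $y$ is written $\int y$. The positive constants $c$ and $C$ may change from line to line. They do not depend on the noise level, the probing amplitude and period, or the scenario. In lower bounds they do not depend on the controller.

## 3. Switching Reference Systems with an Unmeasured Mode

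### 3.1 Problem Formulation

We take the plant of Snyder et al. (2021a) and add a measurement error:
$$
\dot x=A_px+B_p\big(\omega_pu+\theta^\top x+\sigma\big),\qquad x(0)=0,\qquad z=x+\zeta. \tag{1}
$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $p(t)\in\mathcal I$ is the mode. Their reference system, started from rest, is
$$
\begin{aligned}
\dot x_{\rm ref}&=A_px_{\rm ref}+B_p\big(\omega_pu_{\rm ref}+\theta^\top x_{\rm ref}+\sigma\big),\\
u_{\rm ref}(s)&=-\frac{D_0(s)}{s}\mu_{\rm ref}(s),\qquad
\mu_{\rm ref}=\omega_pu_{\rm ref}+\theta^\top x_{\rm ref}+\sigma-k_pr.
\end{aligned} \tag{2}
$$
The $m\times m$ rational matrix $D_0$ is proper, with $\det D_0\not\equiv0$. We call $-D_0(s)/s$ the *filter*, $S_i=(A_i,B_i,k_i)$ the *schedule*, and $b_i=B_i\omega_i$ the *effectiveness*.

**Assumption 1.** The set $\mathcal I$ is a finite union of compact convex subsets of a Euclidean space, with single points allowed. The matrices $A_i,B_i,k_i,\omega_i$ are known Lipschitz functions of $i$. Each $b_i$ has rank $m$, and $\|b_i-b_j\|\ge c\|i-j\|$.

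Since the mode is unknown, the uncertain input gain is made part of the index. For example, a fixed reference design with gain in $\Omega$ has $\mathcal I=\Omega$, $\omega_i=i$, and a constant schedule.

**Assumption 2.** The modes differ by matched terms: $A_i=A+BK_i$ and $B_i=BR_i$, where $B\in\mathbb R^{n\times m}$ and $(A,B)$ is controllable.

Assumption 2 is used only for lower bounds.

Fix $\tau_d,D_\sigma,d_\sigma,D_r>0$, $d_\theta\ge0$, and a compact set $\Theta\ni0$. A *scenario* consists of switching times $0=t_0<t_1<\cdots$, at least $\tau_d$ apart, and signals with the following properties.

- On each $[t_k,t_{k+1})$, $p$ is constant, and $\theta$ and $\sigma$ are Lipschitz with constants $d_\theta$ and $d_\sigma$.
- At all times, $\theta\in\Theta$ and $\|\sigma\|\le D_\sigma$.
- The command $r$ is piecewise continuous, with $\|r\|\le D_r$.
- The noise $\zeta$ is continuous, with $\|\zeta\|\le\nu$.

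Let $(F,G,H)$ be a minimal realization of the filter, with state $f_{\rm ref}$. For $\bar x_{\rm ref}=(x_{\rm ref},f_{\rm ref})$, system (2) reads
$$
\dot{\bar x}_{\rm ref}=\bar A\bar x_{\rm ref}+\bar B_p\sigma-\bar Gk_pr, \tag{3}
$$
where
$$
\bar A=\begin{bmatrix}A_p+B_p\theta^\top&b_pH\\G\theta^\top&F+G\omega_pH\end{bmatrix},\qquad
\bar B_p=\begin{bmatrix}B_p\\G\end{bmatrix},\qquad
\bar G=\begin{bmatrix}0\\G\end{bmatrix}.
$$

**Assumption 3.** There are $M,\lambda>0$ such that, in every scenario, the transition matrix of $\bar A$ satisfies $\|\Phi(t,s)\|\le Me^{-\lambda(t-s)}$ for $t\ge s\ge0$.

A *controller* is a deterministic causal map from $(z,r)$ to a locally bounded measurable input $u$. We require the closed loop to have a unique solution on every interval $[0,T]$ in every scenario. The controller may depend on $\nu$ and on all the fixed data, but it does not receive $p$ unless stated. Its errors are
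$$
E_x=\sup\|x-x_{\rm ref}\|_{\mathcal L_\infty},\qquad
E_u=\sup\|u-u_{\rm ref}\|_{\mathcal L_\infty},
$$
with suprema over all scenarios.

### 3.2 Control Architecture

Define
$$
\mu_i[x,r]=B_i^\dagger(\dot x-A_ix)-k_ir. \tag{4}
$$
Along (1), $\mu_p[x,r]=\omega_pu+\theta^\top x+\sigma-k_pr$. In particular, $\mu_{\rm ref}=\mu_p[x_{\rm ref},r]$. We drive the filter with the measured version of (4), using a piecewise constant estimate $\hat p$, and add a probing signal $v$:
$$
u=Hf+v,\qquad
f(t)=\int_0^t(Ff-Gk_{\hat p}r)\,ds+G\int_0^tB_{\hat p}^\dagger\,(dz-A_{\hat p}z\,ds). \tag{5}
$$
The integral against $dz$ is a finite sum of increments, so the measurement is never differentiated.

The probe has an amplitude $\alpha\in(0,1]$, a half-period $\ell$, an integer parameter $J\ge1$, and unit directions $v_1,\dots,v_L$. The first $m$ directions are the standard basis. Time is divided into *frames*, each made of $L$ *slots* of length $(2J+2)\ell$. If slot $j$ starts at $s_0$, put $s_l=s_0+l\ell$ and
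$$
v(t)=(-1)^l\alpha v_j,\qquad t\in[s_l,s_{l+1}),\quad 0\le l\le2J+1.
$$
The demodulator for this slot is
$$
\Lambda_jy=\frac1{4J\alpha\ell}\sum_{l=1}^{2J}(-1)^l\big(y(s_{l+1})-2y(s_l)+y(s_{l-1})\big). \tag{6}
$$
The controller computes $y_j=\Lambda_jz$ and $w_j=\Lambda_j\int u$. During the next frame it uses
$$
\hat p\in\arg\min_{i\in\mathcal I}\big\|[y_1\ \cdots\ y_m]-b_i\big\|, \tag{7}
$$
with a fixed rule for ties. In the first frame $\hat p$ is arbitrary.

**Remark 4.** With $v=0$, $\zeta=0$ and $\hat p=p$, the law (5) reproduces the reference system exactly. It is the linear limiting form of the $\mathcal L_1$ controller. Only the mode is estimated here.

### 3.3 Analysis of the Controller

**Lemma 5.** We have $\Lambda_j\int v=v_j$ and $\|\Lambda_j\zeta\|\le2\nu/(\alpha\ell)$. If $\psi$ is Lipschitz on the slot and $\dot\psi$ stays within distance $d$ of a constant vector, then
$$
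\Big\|\Lambda_j\!\int\!\psi\Big\|\le\Big(1+\frac1{2J}\Big)\frac{d\ell}{4\alpha}.
$$

**Proof.** The $l$th second difference of $\int v$ is $2(-1)^l\alpha\ell v_j$, and that of $\zeta$ has norm at most $4\nu$. For $y=\int\psi$, the sum in (6) is the integral of $\dot\psi$ against a piecewise linear kernel. This kernel vanishes at $s_0$ and $s_{2J+1}$ and equals $(-1)^l\ell$ at the nodes between them. Its integral is zero, and the integral of its absolute value is $(2J+1)\ell^2/2$. $\square$

**Lemma 6.** Let Assumptions 1 and 3 hold, fix $J$ and the directions, and let $\ell\ge\nu$. Put
$$
\delta=\frac1\alpha\Big(\frac\nu\ell+\ell\Big).
$$
Let $\Delta=0$ if the schedule takes finitely many values, and $\Delta=\delta$ otherwise. There is $\delta_0>0$ such that, for $\delta\le\delta_0$, the controller (5)–(7) satisfies
$$
E_x\le C(\ell+\Delta),\qquad E_u\le\alpha+C(\ell+\Delta).
$$

**Proof.** Note that $\ell\le\delta$. Let $\bar e=(x-x_{\rm ref},f-f_{\rm ref})$, and work up to the first time $T^*\le\infty$ at which $\|\bar e\|=1$. By Assumption 3, $x$, $f$, $u$ and $\dot x$ are bounded by $C$ on this interval. Within one frame, (5) gives
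$$
\|f(t)-f(s)\|\le C(|t-s|+\nu). \tag{8}
$$

Consider a completed frame whose closure contains no switching time, and let $i$ be its mode. There $\dot x=b_iu+\psi$, where $\psi=A_ix+B_i(\theta^\top x+\sigma)$ is $C$-Lipschitz. Hence
$$
y_j-b_iw_j=\Lambda_j\zeta+\Lambda_j\!\int\!\psi,\qquad w_j-v_j=\Lambda_j\!\int\! Hf. \tag{9}
$$
By (8), each second difference of $\int Hf$ has norm at most $C\ell^2$. By (7), the next estimate satisfies $\|b_{\hat p}-b_i\|\le2\|[y_1\cdots y_m]-b_i\|$. Lemma 5 and Assumption 1 now give
$$
\|y_j-b_iw_j\|\le C_1\delta,\qquad \|w_j-v_j\|\le C_1\delta,\qquad\|\hat p-i\|\le C_1\delta. \tag{10}
$$
The constant $C_1$ does not depend on $J$ or on the directions.

Call a frame *good* if neither its closure nor that of its predecessor contains a switching time, including $t_0$. By the dwell time, a unit interval meets at most $C$ frames that are not good. On good frames,
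$$
\|S_{\hat p}-S_p\|\le C\Delta. \tag{11}
$$
For $\Delta=\delta$, this follows from (10). If the schedule takes finitely many values, its level sets are disjoint compact sets. Then (10) gives $S_{\hat p}=S_p$ once $\delta_0$ is small.

Let $\tilde\mu=\mu_{\hat p}[x,r]-\mu_p[x,r]$. Let $g$ equal $\tilde\mu$ on good frames and zero elsewhere. Then $\|\tilde\mu\|\le C$ and $\|g\|\le C\Delta$. Subtracting (3) from (1) and (5) gives
$$
\bar e(t)=\int_0^t(\bar A\bar e+\bar Gg)\,ds+N(t), \tag{12}
$$
where
$$
N(t)=\int_0^t\bar B_p\omega_pv\,ds+\bar G\int_0^t(\tilde\mu-g)\,ds+\bar G\int_0^tB_{\hat p}^\dagger(d\zeta-A_{\hat p}\zeta\,ds).
$$

We bound the increments of these three terms over intervals of length at most one. The first is at most $C\alpha\ell$, because $\|\int_0^tv\|\le\alpha\ell$ and $p$ has at most $C$ jumps. The second is at most $C\ell$. For the third, (11) shows that $B_{\hat p}^\dagger$ jumps by at most $C\Delta$ between consecutive good frames. Its variation is therefore at most $C(1+\Delta/\ell)$. Summation by parts bounds the third increment by $C\nu(1+\Delta/\ell)\le C(\ell+\Delta)$.

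Lemma 12 in Appendix A now gives $\|\bar e\|\le C(\ell+\Delta)$. This is less than one for small $\delta_0$, so $T^*=\infty$. Finally, $u-u_{\rm ref}=H(f-f_{\rm ref})+v$. $\square$

### 3.4 Limits for Arbitrary Controllers

The lower bounds use the following comparison. Run a controller in a noise-free scenario, and apply the resulting input in open loop to a second scenario with the same $r$. Suppose the state changes by $\xi$, with $\|\xi\|\le\nu$ on $[0,T]$. Choosing $\zeta=-\xi$ in the second scenario makes the measurements agree. By causality and uniqueness, the closed-loop inputs then agree on $[0,T]$. We call such scenarios *indistinguishable*. Scenario data specified on $[0,T]$ are held constant afterwards.

We also use that the filter is injective on every interval $[0,T]$. Indeed, $s^{-N}D_0(s)^{-1}$ is proper for large $N$, so a repeated integral of the filter input can be recovered causally from its output.

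**Lemma 7.** Under Assumption 1, for small $\nu$, every controller has $\min(E_x,E_u)\ge c\nu$, even if it receives $p$.

**Proof.** Take $p\equiv i$, $\theta=0$ and $r=0$. Compare $\sigma=0$ with a constant $\sigma$ of norm $c\nu$. For small $c$, the response $\xi$ of $(A_i,B_i)$ to this constant has norm at most $\nu$ on $[0,1]$. The scenarios are then indistinguishable.

The first reference trajectory is zero. Denote the second by $(x_{\rm ref},u_{\rm ref})$. The input errors in the two scenarios differ by $u_{\rm ref}$, and the state errors differ by $x_{\rm ref}-\xi$. Each difference is $\nu$ times a fixed function. The first is nonzero by injectivity of the filter. The second is the response of $(A_i,b_i)$ to the first, and is nonzero because $b_i$ has rank $m$. $\square$

Now let Assumptions 1 and 2 hold, and suppose that the schedule is not constant. Choose $i_0,i_1$ with $S_{i_0}\ne S_{i_1}$. If the schedule takes infinitely many values, choose them in the same convex piece of $\mathcal I$. Put $T=\tau_d+1$.

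For $\dot x^*=Ax^*+B\eta$ with $x^*(0)=0$, we have
$$
\mu_i[x^*,r]=R_i^{-1}\eta-R_i^{-1}K_ix^*-k_ir.
$$
The three coefficient matrices determine $S_i$. By controllability, smooth $\eta$ and $r$ can give $(\eta,x^*,r)$ any value at time $\tau_d$. Fix them so that
$$
\mu^*=\mu_{i_0}[x^*,r]-\mu_{i_1}[x^*,r]\quad\text{satisfies}\quad\mu^*(\tau_d)\ne0. \tag{13}
$$

Let $p$ and $q$ be mode signals that switch at most once, no earlier than $\tau_d$. Let $u_p^*$ be the filter output for the input $\mu_p[x^*,r]$, and define
$$
\sigma_{p,q}=B_q^\dagger(\dot x^*-A_qx^*)-\omega_qu_p^*,\qquad
\operatorname{sep}(p,q)=\max_{t\le T}\Big\|\int_0^t(u_p^*-u_q^*)\,ds\Big\|.
$$
By matching, $(x^*,u_p^*)$ solves the plant equation with mode $q$, $\theta=0$ and disturbance $\sigma_{p,q}$. For $q=p$, it is also the reference trajectory.

On $[0,T]$, the signals $u_p^*$ are uniformly bounded and uniformly Lipschitz. All these signals are linear in $(\eta,r)$. We can therefore scale $(\eta,r)$ once so that $\|r\|\le D_r$, every $\sigma_{p,q}$ is bounded by $D_\sigma/2$, and every $\sigma_{p,q}$ is $(d_\sigma/2)$-Lipschitz between the switches of $q$.

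**Lemma 8.** Put $E=\min(E_x,E_u)$. There is $c_1>0$ such that, for small $\nu$, every controller satisfies $\operatorname{sep}(p,q)\le CE$ in each of these cases:

- (a) $E_u\int_0^T\|p-q\|\,dt\le c_1\nu$;
- (b) $p$ and $q$ are constant, and $E_x\|p-q\|\le c_1\nu$;
- (c) $p$ and $q$ are constant, and $E_u\|p-q\|\le c_1\sqrt\nu$.

**Proof.** Run the controller with mode $p$, $\theta=0$, $\sigma=\sigma_{p,p}$ and $\zeta=0$. The errors $e=x-x^*$ and $e_u=u-u_p^*$ obey
$$
\dot e=A_pe+b_pe_u,\qquad e(0)=0. \tag{14}
$$
Thus $\|e\|\le\min(E_x,CE_u)\le CE$ on $[0,T]$. The same bound holds for the state error in any scenario with $\theta=0$.

By matching, there is a signal $\chi$ with
$$
B_q\chi=(A_q-A_p)e+(b_q-b_p)e_u.
$$
It satisfies $\|\chi(t)\|\le CE_u\|p(t)-q(t)\|$. For constant modes, integrating (14) gives $\|\int_0^te_u\|\le CE$, and hence
$$
\Big\|\int_0^t\chi\,ds\Big\|\le CE\|p-q\|. \tag{15}
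$$

The second scenario has mode $q$, $\theta=0$ and disturbance $\sigma_{p,q}+\sigma'$. In cases (a) and (b), take $\sigma'=0$. In case (c), take $\sigma'=-\mathcal M_h\chi$ with $h=\sqrt\nu$, where $\mathcal M_h$ is the moving average of Appendix B. By Lemma 13, this $\sigma'$ has norm at most $Cc_1\sqrt\nu$ and Lipschitz constant at most $Cc_1$. The disturbance is therefore admissible for small $c_1$.

Under the same input, the state changes by $\xi$, where
$$
\dot\xi=A_q\xi+B_q(\chi+\sigma'),\qquad\xi(0)=0.
$$
In all three cases, $\|\int_0^tB_q(\chi+\sigma')\|\le Cc_1\nu$. This follows from the pointwise bound on $\chi$ in (a), from (15) in (b), and from Lemma 13 in (c). Gronwall's inequality gives $\|\xi\|\le\nu$ for small $c_1$, so the scenarios are indistinguishable. The same estimates give $\|\int_0^t\sigma'\|\le C(E+\nu)$.

Let $(x'_{\rm ref},u'_{\rm ref})$ be the second reference trajectory, and put $\tilde x=x'_{\rm ref}-x^*$. Both state errors are at most $CE$, so $\|\tilde x\|\le C(E+\nu)$. Integrating
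$$
\dot{\tilde x}=A_q\tilde x+b_q(u'_{\rm ref}-u_p^*)+B_q\sigma'
$$
on each side of the switch of $q$ shows that $\|\int_0^t(u'_{\rm ref}-u_p^*)\|\le C(E+\nu)$.

Also, $u'_{\rm ref}-u_q^*$ is the filter output for the input $B_q^\dagger(\dot{\tilde x}-A_q\tilde x)$. The integral of this input over $[0,t]$ is at most $C(E+\nu)$ in norm. By Gronwall's inequality, so is the output. Therefore $\operatorname{sep}(p,q)\le C(E+\nu)$, and Lemma 7 absorbs $\nu$. $\square$

**Theorem 9.** Under Assumptions 1–3, there are $c,C,\nu_0>0$ such that the following hold for $0<\nu\le\nu_0$.

(i) If $p$ is measured or the schedule is constant, some controller has $E_x,E_u\le C\nu$, and every controller has $E_x,E_u\ge c\nu$.

(ii) Suppose that $p$ is not measured and the schedule is not constant. Put $\beta=\nu$ if the schedule takes finitely many values, and $\beta=\sqrt\nu$ otherwise. Every controller satisfies
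$$
E_x\ge c\beta,\qquad E_u\ge c\sqrt\beta,\qquad E_xE_u\ge c\beta. \tag{16}
$$
Conversely, for every $a\in[\sqrt\beta,1]$, the controller (5)–(7) can be tuned so that
$$
E_x\le C\beta/a,\qquad E_u\le Ca. \tag{17}
$$

**Proof.** For (i), use (5) with $v=0$ and $\hat p=p$. If the schedule is constant, any fixed $\hat p$ will do. In (12), $g=0$ and only the noise term of $N$ remains. Its increments over unit intervals are at most $C\nu$. Lemmas 12 and 7 give the claim.

For (17), take $J=1$ and $L=m$. If $\beta=\sqrt\nu$, choose $\alpha=a$ and $\ell=\sqrt\nu$. Then $\delta=2\sqrt\nu/a\le2\nu^{1/4}\le2a$, and Lemma 6 applies. If $\beta=\nu$, put $\kappa=\max(1,2/\delta_0)$ and choose
$$
\alpha=\max(a,\kappa\sqrt\nu),\qquad\ell=\kappa\nu/\alpha.
$$
For small $\nu$, we have $\alpha\le1$, $\nu\le\ell\le\sqrt\nu$ and $\delta\le2/\kappa\le\delta_0$. Lemma 6 applies with $\Delta=0$.

For (16), first let $p$ switch from $i_0$ to $i_1$ at time $\tau_d$, and let $q$ do so at time $\tau_d+\varepsilon$. Let $\Psi$ be the impulse response of $-D_0(s)/s^2$. For $t\in(\tau_d,T]$,
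$$
\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_0^t(u_q^*-u_p^*)\,ds=\Psi(t-\tau_d)\mu^*(\tau_d).
$$
The right side is analytic in $t$. It is not identically zero, by (13) and $\det D_0\not\equiv0$. Thus $\operatorname{sep}(p,q)\ge c\varepsilon$ for small $\varepsilon$.

By Lemma 7, $\nu/E_u\le C$. If $E_u$ is finite, apply Lemma 8(a) with $\varepsilon$ a small multiple of $\nu/E_u$. This gives
$$
E\,E_u\ge c\nu, \tag{18}
$$
which also holds if $E_u$ is infinite. Together with Lemma 7, this proves (16) for $\beta=\nu$.

Finally, suppose the schedule takes infinitely many values. By (13) and injectivity of the filter, $\operatorname{sep}(i_0,i_1)>0$. For $\varepsilon\le1$, divide the segment from $i_0$ to $i_1$ into $\lceil1/\varepsilon\rceil$ equal parts. By the triangle inequality, the endpoints $p,q$ of some part satisfy
$$
\|p-q\|\le C\varepsilon,\qquad\operatorname{sep}(p,q)\ge c\varepsilon.
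$$
Lemma 7 and (18) give $\nu/E_x\le C$ and $\sqrt\nu/E_u\le C$. Apply Lemma 8(b) and 8(c) with $\varepsilon$ a small multiple of these two numbers, respectively. Infinite errors are again trivial. We obtain
$$
E\,E_x\ge c\nu,\qquad E\,E_u\ge c\sqrt\nu.
$$
These imply (16) for $\beta=\sqrt\nu$. $\square$

The optimal orders are collected below. In the last two rows, the best state and input errors cannot be attained together.

| Case | Best $E_x$ | Best $E_u$ | Best $E_xE_u$ |
|---|---|---|---|
| Measured mode, or constant schedule | $\nu$ | $\nu$ | $\nu^2$ |
| Unmeasured mode, finite nonconstant schedule | $\nu$ | $\nu^{1/2}$ | $\nu$ |
| Unmeasured mode, infinite schedule | $\nu^{1/2}$ | $\nu^{1/4}$ | $\nu^{1/2}$ |

The product bound in the second row comes from uncertainty about the switching time. In the third row it comes from confusing effectiveness with disturbance.

### 3.5 The Exact Constant for Natural Stick Sensitivity

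Let $\Omega\subset\mathbb R^{m\times m}$ be a compact convex set of invertible matrices with nonempty interior. Consider
$$
\mathcal I=\Omega,\qquad A_i=A,\qquad B_i=B,\qquad\omega_i=k_i=i,\qquad B^\top B=\mathbb I. \tag{19}
$$
The last condition fixes the units of $\sigma$. If $\mu_{\rm ref}$ were zero, (2) would reduce to $\dot x=Ax+B\omega_pr$. This schedule therefore asks for $\theta$ and $\sigma$ to be rejected and for the effectiveness to reach the pilot.

Define the worst-case $\mathcal L_1$ gain from the filter input to the state by
$$
\gamma=\sup\Big\|\,[\mathbb I\ \ 0]\int_0^t\Phi(t,s)\bar Gg(s)\,ds\Big\|.
$$
The supremum is over scenarios, times $t\ge0$ and measurable $g$ with $\|g\|\le1$. Under Assumption 3, $0<\gamma<\infty$. Let $E_x^*(\nu,a)$ be the infimum of $E_x$ over controllers with $E_u\le a$.

**Theorem 10.** Suppose that (19) and Assumption 3 hold, and that $d_\theta=0$. As $a\to0$ and $\nu/a^4\to0$ with $\nu>0$,
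$$
E_x^*(\nu,a)=(1+o(1))\,\frac{\gamma D_r\sqrt{2d_\sigma\nu}}{a}. \tag{20}
$$

**Proof.** Fix $\varepsilon\in(0,1)$. Constants other than $C_1$ may depend on $\varepsilon$ and $J$.

*Lower bound.* Choose $p$, $\theta$, $T$ and a continuous $r$ with $\|r\|\le D_r$ such that
$$
X=[\mathbb I\ \ 0]\int_0^T\Phi(T,s)\bar Gr\,ds\quad\text{satisfies}\quad\|X\|>(1-\varepsilon)\gamma D_r.
$$
Discard the switches after $T$. By continuity, we may assume that the finitely many values of $p$ lie in the interior of $\Omega$.

Run any controller with $E_u\le a$ in this scenario, with $\sigma=0$ and $\zeta=0$. Put $e_u=u-u_{\rm ref}$ and
$$
h=\sqrt{2\nu/d_\sigma},\qquad\rho=(1-\varepsilon)\sqrt{2d_\sigma\nu}/a.
$$
Both $h$ and $\rho$ tend to zero. Define two further scenarios, with the same $\theta$ and $r$, by
$$
p^\pm=p\pm\rho\mathbb I,\qquad\sigma^\pm=\mp\rho\,(u_{\rm ref}+\mathcal M_he_u).
$$
The function $u_{\rm ref}$ is fixed and Lipschitz. By Lemma 13, $\|\sigma^\pm\|=o(1)$ and
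$$
\|\dot\sigma^\pm\|\le\rho(C+a/h)=(1-\varepsilon)d_\sigma+o(1).
$$
The modes and disturbances are therefore eventually admissible.

Under the same input, the state changes by $\xi^\pm$, where
$$
\dot\xi^\pm=(A+B\theta^\top)\xi^\pm\pm\rho B\dot Q,\qquad Q(t)=\int_0^t(e_u-\mathcal M_he_u)\,ds.
$$
Since $\theta$ is piecewise constant, Lemma 13 gives $\|\int_0^t(A+B\theta^\top)BQ\|\le Cah^2$ on $[0,T]$. Gronwall's inequality then gives $\|\xi^\pm\mp\rho BQ\|\le C\rho ah^2$. Consequently,
$$
\|\xi^\pm\|\le\rho ah\big(\tfrac12+Ch\big)=(1-\varepsilon+o(1))\nu,
$$
and the three scenarios are eventually indistinguishable.

Let $\bar A^\pm=\bar A+O(\rho)$ be the matrices of the two new reference systems. By (3), the differences $\bar e^\pm=\bar x_{\rm ref}^\pm-\bar x_{\rm ref}$ satisfy
$$
\dot{\bar e}^\pm=\bar A^\pm\bar e^\pm\mp\rho\big(\bar Gr+\bar B_p\mathcal M_he_u\big),\qquad\bar e^\pm(0)=0.
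$$
Hence $x_{\rm ref}^\pm(T)-x_{\rm ref}(T)=\mp\rho\,(X+O(\rho+a))$. The two actual states are within $2\nu$ of each other, so
$$
2E_x+2\nu\ge2\rho\big((1-\varepsilon)\gamma D_r-o(1)\big).
$$
Since $\nu=o(\rho)$ and $\varepsilon$ is arbitrary, the lower bound follows.

*Upper bound.* Fix $J$, and let the directions form an $\varepsilon$-net of the unit sphere. Take
$$
\alpha=(1-\varepsilon)a,\qquad\ell=\sqrt{8\nu/d_\sigma}.
$$
Then $\delta$ equals $\sqrt\nu/\alpha$ times a constant depending only on $d_\sigma$. In particular, $\delta=o(a)$ and $\ell=o(\delta)$.

We change only the feedforward term $k_{\hat p}r$ in (5). Let $v_j$ be the first direction nearest to $r(t)/\|r(t)\|$, and use
$$
\hat r=\hat pr+\|r\|\,(B^\top y_j-\hat pw_j),
$$
with $y_j$ and $w_j$ from the preceding frame. Set $\hat r=0$ in the first frame and whenever $r=0$. Project $\hat r$ onto the ball of radius $D_r\max_{\omega\in\Omega}\|\omega\|$. This keeps it bounded and does not increase its distance from $pr$.

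Estimates (8)–(10) hold up to $T^*$ as before. On a slot without switching, $\theta$ is constant and
$$
\dot\psi=(A+B\theta^\top)\dot x+B\dot\sigma.
$$
By (8), $\dot x=b_pu+\psi$ varies by at most $C(\alpha+J\ell)=o(1)$ over the slot. Thus $\dot\psi$ stays within $d_\sigma+o(1)$ of a constant. On a good frame, Lemma 5 and (9) give
$$
\|y_j-Bpw_j\|\le\frac{2\nu}{\alpha\ell}+\Big(1+\frac1{2J}\Big)\frac{(d_\sigma+o(1))\ell}{4\alpha}
=\Big(1+\frac1{4J}+o(1)\Big)\frac{\sqrt{2d_\sigma\nu}}\alpha.
$$
Before projection,
$$
\hat r-pr=(\hat p-p)(r-\|r\|w_j)+\|r\|B^\top(y_j-Bpw_j).
$$
In (12), $g$ now equals $pr-\hat r$ on good frames. By (10),
$$
\|g\|\le D_r\Big[C_1\delta(\varepsilon+C_1\delta)+\Big(1+\frac1{4J}+o(1)\Big)\frac{\sqrt{2d_\sigma\nu}}\alpha\Big]. \tag{21}
$$

Because $B_{\hat p}$ is constant, the increments of $N$ over unit intervals are at most $C\ell$. Lemma 12 gives $\|\bar e\|\le C\delta$. Hence, eventually, $T^*=\infty$ and $E_u\le\alpha+C\delta\le a$. The same lemma gives
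$$
E_x\le\gamma\sup\|g\|+C\ell.
$$
Insert (21) and pass to the limit in $(\nu,a)$. Then let $J\to\infty$ and $\varepsilon\to0$, recalling that $C_1$ depends on neither. $\square$

**Remark 11.** The lower bounds are not a start-up effect. They persist if errors are counted only after a fixed time. To see this, precede the compared scenarios by a common long period in mode $p(0)$, with $\theta$, $\sigma$, $r$ and $\zeta$ zero, that ends at a switching time. The reference systems stay at rest, and $\xi$ still starts from zero. The only change is the initial value in (14). It is at most $E_x$, and also at most $CE_u$ after a long enough period, because Assumption 3 makes each $A_i$ Hurwitz.

## 4. Numerical Illustration

Consider the short period model at 162 knots from Snyder et al. (2021a), with the elevator in degrees:
$$
A=\begin{bmatrix}-0.5301&0.9273\\-0.9106&-0.6871\end{bmatrix},\qquad
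B=\begin{bmatrix}-0.0009\\-0.0168\end{bmatrix}.
$$
Their six models are not exactly matched, so we keep only a change in effectiveness. Take $\Omega=[0.5,1.5]$, $D_0=4\pi$, $\Theta=\{0\}$ and $k_i=\omega_i$. Assumption 3 holds because $\bar A$ is block triangular, with diagonal blocks $A$ and $-4\pi\omega_p$.

Dividing the state by $\|B\|$ gives (19), and $\gamma$ is at least the DC gain. In the original units, Theorem 10 therefore yields
$$
\frac{E_x^*(\nu,a)}{D_r\|A^{-1}B\|}\ge(1-o(1))\,\frac1a\sqrt{\frac{2d_\sigma\nu}{\|B\|}},
$$
where $\|B\|\approx0.0168$ and $\|A^{-1}B\|\approx0.0150$.

Let $D_r=1^\circ$, $d_\sigma=1^\circ/\mathrm s$ and $\nu=10^{-5}$. The noise is about 0.07% of the nominal steady response. With an input allowance of $a=0.35^\circ$, the leading term of the lower bound is about 10% of that response. The corresponding probe has a half-period of about 0.07 s. For comparison, $\|B\|$ falls by about 32% between 162 and 137 knots. These figures evaluate the asymptotic formula and are not a simulation or a finite-noise guarantee.

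## 5. Conclusion

Under Assumptions 1–3, a switched $\mathcal L_1$ reference system can be followed without measuring its switching signal. Any nonconstant schedule then forces a trade-off between state and input accuracy, which has been determined up to constants for small worst-case noise. For natural stick sensitivity with piecewise constant parameters, the optimal product of the two errors is asymptotically $\gamma D_r\sqrt{2d_\sigma\nu}$ in the range $\nu^{1/4}\ll E_u\ll1$. Actuator limits, stochastic noise, randomized probing, and sharp lower bounds for unmatched families are not treated.

## Appendix A. Perturbations with Small Increments

**Lemma 12.** Let Assumption 3 hold, and let $\bar e$ satisfy (12) on an interval starting at zero. Suppose that $N$ is continuous, $N(0)=0$, and $\|N(t)-N(s)\|\le\varepsilon$ whenever $|t-s|\le1$. Then
$$
\Big\|\bar e(t)-\int_0^t\Phi(t,s)\bar Gg(s)\,ds\Big\|\le C\varepsilon.
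$$

**Proof.** Apply variation of constants to $\bar e-N$, and use $\int_0^t\Phi(t,s)\bar A(s)\,ds=\Phi(t,0)-\mathbb I$. The difference to be bounded equals
$$
\Phi(t,0)N(t)+\int_0^t\Phi(t,s)\bar A(s)\big(N(s)-N(t)\big)\,ds.
$$
Now use $\|N(s)-N(t)\|\le\varepsilon(1+t-s)$, the boundedness of $\bar A$, and Assumption 3. $\square$

## Appendix B. Moving Average

Let $w$ be measurable on $[0,T]$, with $\|w\|\le a$. Extend it by zero beyond $T$, and then evenly to negative times. Define
$$
\mathcal M_hw(t)=\frac1{2h}\int_{t-h}^{t+h}w\,ds,\qquad Q(t)=\int_0^t(w-\mathcal M_hw)\,ds.
$$

**Lemma 13.** The function $\mathcal M_hw$ is bounded by $a$ and is $(a/h)$-Lipschitz. Moreover, for all $s$ and $t$,
$$
\|Q(t)\|\le\frac{ah}2,\qquad\Big\|\int_s^tQ\Big\|\le\frac{ah^2}3.
$$

**Proof.** The bound on $\mathcal M_hw$ is immediate, and its derivative is $(w(t+h)-w(t-h))/(2h)$ almost everywhere.

Let $W_1(t)=\int_0^tw$ and $W_2(t)=\int_0^tW_1$, and apply $\mathcal M_h$ to them as functions on $\mathbb R$. Since $W_1$ is odd, $Q=W_1-\mathcal M_hW_1$. Averaging $\|W_1(t+s)-W_1(t)\|\le a|s|$ over $|s|\le h$ gives the bound on $Q$. Finally, $Q$ is the derivative of $W_2-\mathcal M_hW_2$, whose norm is at most $ah^2/6$ by Taylor's formula. $\square$
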